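# Koopman Eigenfunctions from a Short Trajectory: Sharp Rates at Analytic Sinks and Real Saddles, and Failure at Saddle-Foci

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kalman–Bucy–Koopman filter is exact when the output lies in the span of the principal Koopman eigenfunctions. This paper determines when the values of these eigenfunctions can be recovered from one output trajectory without that assumption. We consider analytically linearizable systems of dimension $n\ge2$ near a hyperbolic equilibrium, with simple nonresonant eigenvalues and an observable linearization. The estimator knows only the linearization and an analyticity bound. Uniform recovery from a finite time window is possible if and only if the equilibrium is not a saddle with a nonreal eigenvalue. When it is possible, a linear estimator suffices. For almost every spectrum we prove matching upper and lower rates in the number of samples and the level of bounded noise. At a sink, one linear formula computes the eigenfunctions on the whole basin of attraction from an arbitrarily short window. We also construct, at a sink, a time-invariant linear filter with finite noise gain and transient $\exp(-ct^{n/(n-1)})$. This exponent is optimal for almost every spectrum.

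## I. Introduction

Koopman methods promise to estimate the state of a nonlinear system with linear tools. Near an equilibrium, the principal eigenfunctions $\Phi$ are coordinates in which the dynamics is linear. If the output is linear in finitely many eigenfunctions, a linear observer applies [2]. Vaidya [1] showed that, for an output linear in $\Phi$ and a suitably weighted process noise, the minimum-energy filter reduces to Riccati equations. This is the Kalman–Bucy–Koopman (KBK) filter.

Two difficulties remain: a typical output is not in the span of $\Phi$, and $\Phi$ must be computed. For the first, [1] adds products of eigenfunctions to the model. For the second, it introduces a characteristics-inspired basis of short path integrals, also used in [4], and suggests that this basis avoids combinatorial growth with the dimension. No convergence theorem for the basis is given. Both devices process a single trajectory linearly, and they lead to the same question. *When does a short piece of one trajectory reveal $\Phi(x)$, and at what cost?*

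Earlier formulas for $\Phi$ use long trajectories. The path integral of [3], [1] has an infinite horizon and needs a spectral spread condition, or a boundedness condition at saddles. Laplace averages and related limits also let time tend to infinity [5], [6]. Delay coordinates have been analyzed for ergodic systems [7] and as Koopman observables [8]. On the estimation side, the closest result is that of Mohet, Mauroy and Winkin [9]. At a nonresonant holomorphic sink they obtain any prescribed exponential rate, with a linear observer built from the nonlinear model. Tang [10] characterizes linear recoverability of the state through an operator Gramian. We know of no earlier criterion or sharp rate for recovery from a finite window.

The key is to continue the trajectory to complex time. At a sink it approaches the equilibrium in a sector of the time plane. At a saddle with real eigenvalues it stays bounded only along strips in the imaginary direction. At a saddle with a nonreal eigenvalue, which we call a *saddle-focus*, a typical trajectory escapes in every direction. These three geometries give three different answers.

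Our contributions are as follows. We work with analytically linearizable systems under Assumption 1 below. Let $\mathcal E$ be the smallest worst-case error in $\Phi(x)$ from $K$ samples in a fixed window with noise at most $\sigma$, and put $N=\min\{K,\log(1/\sigma)\}$. Theorems 3 and 4 give:

| Equilibrium | $\log(1/\mathcal E)$ as $N\to\infty$ |
|---|---|
| Sink or source, spectral half-angle $\theta$ | $\asymp N^{1/\nu}$, where $\nu=1+\frac{\pi}{\pi-2\theta}\left(1-\frac1n\right)$ |
| Saddle with real spectrum | $(\log N)^{1/(n-1)+o(1)}$ |
| Saddle-focus | bounded |

The first two rows use arithmetic conditions that hold for almost every spectrum; convergence itself does not need them. The lower bounds hold for all estimators that know only the linearization and the analyticity bound. They also hold for all linear estimators that know the whole model. For a sink with real spectrum, $\nu<2$ in every dimension, although the constants depend on the dimension.

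At a sink, Theorem 1 gives a formula for $\Phi$ on the whole basin, with no spread condition. Theorem 5 gives a linear filter that depends only on the linearization and converges faster than every exponential. Theorem 6 shows that the lifted KBK equations, with zero process-noise weight and a linear readout, converge uniformly exactly in the first two rows of the table.

Several tools are classical. We use Blaschke interpolation [11], whose use for extrapolation has the kind of conditioning studied in [12], and the duality of optimal recovery [15]. Annihilating exponentials, in one step or in dyadic blocks, comes from parabolic control [13], [14]. Lemma 4 uses a growth estimate of Turán–Tijdeman type [16]; related estimates on exponential curves appear in [17]. The closed complex orbits in Theorem 3 are the Siegel leaves of [18].

## II. Preliminaries and Notations

**Notations.** $\|\cdot\|$ is the maximum norm, $e_j$ is a unit vector, and $|\alpha|=\sum_j\alpha_j$ for $\alpha\in\mathbb N^n$. The flow of $f$ is $s_t$. Positive constants $c,C$ may change from line to line. They never depend on $K$, $N$ or $\sigma$, nor on $T$ when $T$ is allowed to vary. The letter $B$ denotes a constant that is chosen sufficiently large.

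### A. Spectral Theory of the Koopman Operator

Consider
$$\dot x=f(x)+w(t),\qquad y=h(x)+v(t),\qquad x\in\mathbb R^n,\ n\ge2. \tag{1}$$
The noises are bounded and deterministic, and $w=0$ except in Theorem 5.

**Assumption 1.** The maps $f,h$ are real analytic and vanish at the origin. The matrix $A=Df(0)$ is hyperbolic with distinct eigenvalues $\lambda_1,\dots,\lambda_n$. These are nonresonant:
$$\omega_\alpha:=\alpha\cdot\lambda\ne\lambda_j\qquad\text{for all } j \text{ and } |\alpha|\ge2.$$
The pair $(A,H)$, where $H=Dh(0)$, is observable.

This assumption is in force throughout. Write $AV=V\Lambda$ with $\Lambda=\operatorname{diag}(\lambda_j)$, using conjugate columns for conjugate eigenvalues. The principal eigenfunctions $\Phi=(\phi_1,\dots,\phi_n)$ satisfy
$$D\Phi\,f=\Lambda\Phi,\qquad \Phi(0)=0,\qquad D\Phi(0)=V^{-1}.$$
By nonresonance there is at most one analytic solution. At a sink or source it exists by Poincaré's theorem [19]. At a sink it extends along the flow to the basin of attraction.

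For a sink or source, let $\theta\in[0,\pi/2)$ be the largest angle between an eigenvalue and the real axis. Set
$$\gamma=\frac{\pi}{\pi-2\theta},\qquad \nu=1+\gamma\Big(1-\frac1n\Big).$$

The following conditions, on all nonzero $k\in\mathbb Z^n$, are used only where stated.

- **(D1)** $|k\cdot\lambda|\ge ce^{-C\|k\|}$.
- **(D2)** For each $\delta>0$, $|k\cdot\lambda|\ge c_\delta\|k\|^{-(n-1)-\delta}$.

By the Borel–Cantelli lemma, (D1) holds for almost every spectrum with a given number of conjugate pairs, and (D2) for almost every real spectrum. Clearly (D2) implies (D1).

### B. Estimation in Koopman Coordinates

**Definition 1.** Fix $(A,H)$, $V$, $M>0$ and $0<\rho<1$. The class $\mathcal S$ consists of the systems with this linearization for which $\Psi=\Phi^{-1}$ is holomorphic and injective on the unit polydisc, and
$$h(\Psi(z))=\sum_{|\alpha|\ge1}g_\alpha z^\alpha,\qquad \sum_{|\alpha|\ge2}\|g_\alpha\|\le M.$$
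Initial states are the real points $x=\Psi(z)$ with $z\in V^{-1}\mathbb R^n$ and $\|z\|\le\rho$. A horizon $T>0$ is *admissible* if $\rho e^{T\operatorname{Re}\lambda_j}<1$ for all $j$.

Every system with analytic $\Phi$ belongs to such a class after $V$ is rescaled. At a sink all horizons are admissible. We consider only admissible horizons.

**Definition 2.** An estimator chooses $K$ times in $[0,T]$ and maps the values of $y$ at those times to an estimate of $\Phi(x(0))$. The value $K=\infty$ means the whole window. The number $\mathcal E(K,T,\sigma)$ is the infimum, over estimators, of the largest error over $\mathcal S$, the initial states, and $\|v\|_\infty\le\sigma$. The number $\mathcal E_{\rm lin}(K,T,\sigma)$ is defined in the same way, except that the map must be linear and may depend on $(f,h)$. The sampling times may not depend on $(f,h)$.

By observability there are row vectors $d_j$ with $d_jHVe_j=1$. On $\mathcal S$, the scalar signal $u(t)=d_jh(s_t(x))$ has the form
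$$u(t)=\sum_{|\alpha|\ge1}c_\alpha e^{\omega_\alpha t},\qquad \sum_\alpha|c_\alpha|\rho^{-|\alpha|}\le C, \tag{2}$$
with $c_{e_j}=\phi_j(x)$. The task is to extract this one coefficient.

## III. Computation of the Koopman Eigenfunctions

We first continue the signal from the samples to complex time. We then extract the coefficient at a late time for a sink, and along the imaginary axis for a real saddle. Throughout this section $t_k=kT/K$ for $1\le k\le K$, and $T\ge T_0$ for a fixed $T_0>0$.

### A. Continuation from a Finite Window

Let $d_D$ denote hyperbolic distance, of curvature $-1$, in a domain $D$.

**Lemma 1.** Let $D$ be simply connected, with $[0,T]\subset D\subset\{\operatorname{Re}t>-1\}$. There are continuous functions $b_k$ on $D$, with $\sum_k|b_k|\le e^{CK}$, such that every bounded holomorphic $u$ satisfies
$$\Big|u(t)-\sum_kb_k(t)u(t_k)\Big|\le\sup_D|u|\,\exp\Big(-2\sum_ke^{-d_D(t,t_k)}\Big).$$

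*Proof.* Map $D$ onto the unit disc, with $t\mapsto\xi$ and $t_k\mapsto\xi_k$. Let $\Pi$ be the Blaschke product with zeros $\xi_k$, and let $\Pi_k$ omit its $k$th factor. The residue theorem gives
$$\frac{\Pi(\xi)}{2\pi i}\oint\frac{u(\eta)}{\Pi(\eta)}\frac{(1-|\xi|^2)\,d\eta}{(\eta-\xi)(1-\bar\xi\eta)}=u(\xi)-\sum_kb_ku(\xi_k),$$
where
$$b_k=\frac{\Pi_k(\xi)}{\Pi_k(\xi_k)}\cdot\frac{(1-|\xi|^2)(1-|\xi_k|^2)}{|1-\bar\xi_k\xi|^2}.$$
The integral is a Poisson integral, so the left side is at most $|\Pi(\xi)|\sup|u|$ in modulus. Each Blaschke factor has modulus $\tanh(d_D/2)\le\exp(-2e^{-d_D})$. This proves the error bound.

Comparison with the half-plane gives
$$\tanh\frac{d_D(t_i,t_k)}2\ge\frac{|t_i-t_k|}{t_i+t_k+2}\ge\frac{c|i-k|}K.$$
Hence $|b_k|\le|\Pi_k(\xi_k)|^{-1}\le (CK)^{K-1}/\big((k-1)!\,(K-k)!\big)\le e^{CK}$. ∎

### B. Sinks

Let $A$ be Hurwitz and put $\Sigma=\{|\arg t|<\pi/2-\theta\}$. On this sector every $|e^{\omega_\alpha t}|$ is at most one. For an integer $m\ge1$, define the star-shaped domain
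$$D_m=\{t:\operatorname{dist}(t,[0,m+1])<1/m\}\cup(m+\Sigma).$$
Let $\mathcal Y_m$ be the set of holomorphic functions $u$ on $D_m$ such that $|u|\le m$,
$$u(t)=\sum_{|\alpha|\ge1}c_\alpha e^{\omega_\alpha t}\ \text{ on } m+\Sigma,\qquad\text{and}\qquad\sum_\alpha|c_\alpha e^{\omega_\alpha m}|\le m.$$

For all large $m$, this set contains the series (2). It also contains $d_jh(s_t(x))$, with $c_{e_j}=\phi_j(x)$, for any analytic system and all $x$ in a given compact subset $X$ of its basin. Indeed, by a common time $t_0$ the trajectories from $X$ enter a polydisc on which $h\circ\Psi$ has an absolutely convergent expansion. This handles $t_0+\Sigma$. Analyticity of the flow gives a uniform complex neighborhood of $[0,t_0+1]$.

Fix $j$ and write $\beta_\alpha=\omega_\alpha-\lambda_j$. For $|\alpha|\ge1$, stability and nonresonance give
$$c|\alpha|\le|\beta_\alpha|\le C|\alpha|\quad(\alpha\ne e_j),\qquad \operatorname{Re}\beta_\alpha\le-c|\alpha|\quad(|\alpha|\text{ large}). \tag{3}$$

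**Proposition 1.** Fix $m$. For large $K$ and $T_0\le T\le K^{1-1/n}$, there are weights $a_k$ with $\sum|a_k|\le e^{CK}$ such that
$$\Big|c_{e_j}-\sum_ka_ku(t_k)\Big|\le\exp\big(-c(KT^\gamma)^{1/\nu}\big)\qquad\text{for all }u\in\mathcal Y_m.$$

*Proof.* Put $S=(KT^\gamma)^{1/\nu}$ and $r=\lceil S^{1/n}\rceil$. The restriction on $T$ gives $T\le S^{1-1/n}$ and $S\le K$. Define
$$F(t)=e^{-\lambda_j(m+t)}u(m+t),\qquad P(\omega)=\prod_{1\le|\alpha|\le r,\ \alpha\ne e_j}\Big(1-\frac{\omega}{\beta_\alpha}\Big).$$
By (3), the sum of $1/|\beta_\alpha|$ over these factors is at most $L:=C_1r^{n-1}$, with $C_1\ge1$. The $i$th coefficient of $P$ is therefore at most $L^i/i!$ in modulus, and $|P(\omega)|\le e^{L|\omega|}$.

Let $\tau=BL\ge T$. The operator $P(d/dt)$ preserves the constant term $c_{e_j}$ of $F$ and removes all other terms with $|\alpha|\le r$. For $|\alpha|>r$, (3) gives $|P(\beta_\alpha)e^{\beta_\alpha\tau}|\le e^{-L|\alpha|}$ once $B$ is large. Thus
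$$|P(d/dt)F(\tau)-c_{e_j}|\le Ce^{-r^n}. \tag{4}$$
Increase $B$ so that the disc $|t-\tau|\le4L$ lies in $\Sigma$. By Cauchy's formula, $P(d/dt)F(\tau)$ is the integral of $F$ against a measure of mass at most $2$ on the circle $|t-\tau|=2L$.

Take $t$ on this circle and $t_k\ge T/2$. Since $\operatorname{dist}(s,\partial D_m)\ge c(1+s)$ for $s\ge0$, we have $d_{D_m}(t_k,m+T)\le C$. Also $d_\Sigma(T,\tau)=\gamma\log(\tau/T)$ and $d_\Sigma(\tau,t)\le C$. Therefore
$$d_{D_m}(m+t,t_k)\le C+\gamma\log(\tau/T).$$
Lemma 1 now approximates $u(m+t)$ with error at most $m\exp(-cK(T/\tau)^\gamma)\le me^{-cS}$, because $\tau\asymp S^{1-1/n}$.

Substitute this approximation in the Cauchy integral. The factor $e^{-\lambda_j(m+t)}$ costs at most $e^{C\tau}=e^{o(S)}$. Together with (4), this proves both bounds. ∎

**Theorem 1.** Let $A$ be Hurwitz and $T>0$. There are matrices $W_{K,k}$, depending only on $(A,H,V,T)$, with the following property. For every analytic system with this linearization and every compact subset $X$ of its basin,
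$$\sup_{x\in X}\Big\|\Phi(x)-\sum_{k=1}^KW_{K,k}\,h(s_{kT/K}(x))\Big\|\le\exp\Big(-\frac{K^{1/\nu}}{\log K}\Big)$$
for all sufficiently large $K$.

*Proof.* Choose increasing thresholds $K_m$ such that, for $K\ge K_m$, the error in Proposition 1 on $\mathcal Y_m$ is below the stated bound. For $K_m\le K<K_{m+1}$, let row $j$ of $W_{K,k}$ be $a_kd_j$, with the weights for $\mathcal Y_m$. The signals from $X$ lie in $\mathcal Y_m$ for all large $m$. ∎

**Remark 1.** Let $w_j^\top$ be row $j$ of $V^{-1}$. The basis functions of [1] are
$$\psi_k(x)=\int_0^{t_k}e^{-\lambda_jt}w_j^\top(f-A)(s_t(x))\,dt=e^{-\lambda_jt_k}w_j^\top s_{t_k}(x)-w_j^\top x,$$
where $(f-A)(x)=f(x)-Ax$. Take $h(x)=x$ and $d_j=w_j^\top$. Applying Proposition 1 to $e^{\lambda_jt}$ shows that $\sum_k a_ke^{\lambda_jt_k}$ equals $1$ up to the same error. Hence $w_j^\top x+\sum_ka_ke^{\lambda_jt_k}\psi_k$ approximates $\phi_j$ on $X$ at the rate of Proposition 1. Theorem 2 gives the corresponding local statement at real saddles.

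### C. Real Saddles

**Theorem 2.** Let $A$ be a saddle with real spectrum, and fix an admissible $T$. There are weights with $\sum|a_k|\le e^{CK}$ such that
$$\Big|c_{e_j}-\sum_ka_ku(t_k)\Big|\le\epsilon_K\to0$$
uniformly over the series (2). Under (D2), $\log(1/\epsilon_K)\ge(\log K)^{1/(n-1)-o(1)}$.

*Proof.* The series is bounded on a strip $D=\{-\delta<\operatorname{Re}t<T+\delta\}$, and $d_D(is,t_k)\le C(1+|s|)$ for real $s$. Put $\tau=c_0\log K$ with $c_0$ small. Lemma 1 recovers $u(is)$ for $|s|\le\tau$ with error at most $Ce^{-c\sqrt K}$.

Let $r\le\sqrt K$ be the largest integer for which the distinct values in $\{\omega_\alpha:1\le|\alpha|\le r\}$ are $2\pi/\tau$ apart. Then $r\to\infty$, and (D2) gives $r\ge(\log K)^{1/(n-1)-o(1)}$.

For frequencies with this separation, Ingham's inequality [20] states that
$$\int_{-\tau}^\tau\Big|\sum_\omega a_\omega e^{i\omega s}\Big|^2ds\ge c\tau\sum_\omega|a_\omega|^2,$$
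with $c$ absolute. So there is a function $q$ with $\|q\|_{L^1}\le C$ such that $\int_{-\tau}^\tau q(s)e^{i\omega s}ds$ equals $1$ at $\lambda_j$ and $0$ at the other frequencies. By (2), $\int q(s)u(is)\,ds=c_{e_j}+O(\rho^r)$. Substituting the approximation of $u(is)$ completes the proof. ∎

## IV. Limits of Recovery from One Trajectory

We first reduce the lower bounds to the construction of one holomorphic function. At a saddle-focus this function is supplied by complex geometry. In the other cases we obtain it by duality, from an estimate for entire functions that are small at the Koopman eigenvalues.

### A. Indistinguishable Systems

Put $z_*=(\rho,\dots,\rho)$. For $\chi=\sum_{|\alpha|\ge1}\chi_\alpha z^\alpha$, set $\|\chi\|_*=\sum|\chi_\alpha|2^{|\alpha|}$.

**Lemma 2.** There is $\eta_0\in(0,1/4)$ with the following property. Suppose that $I\subset[0,T]$, $0<\epsilon\le1/2$, $\|\chi\|_*\le\eta_0$, and
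$$|\chi(e^{\Lambda t}z_*)+\epsilon|\le\eta_0\sigma\qquad(t\in I).$$
Then:

(a) Every estimator that uses the times $I$ has worst-case error at least $\epsilon\rho/2$ on $\mathcal S$.

(b) On one system in $\mathcal S$, every linear estimator that uses $I$ has worst-case error at least $\epsilon\rho/3$.

The systems involved have the linear sensor $h(x)=Hx$.

*Proof.* Replace $\chi(z)$ by its average with $\overline{\chi(V^{-1}\overline{Vz})}$. It is then real on $V^{-1}\mathbb R^n$, and the hypotheses still hold.

Set $\Psi(z)=(1+\chi(z))Vz$. The map $z\mapsto\chi(z)z$ has Lipschitz constant at most $\|\chi\|_*$ on the unit polydisc, so $\Psi$ is injective there. Push $\dot z=\Lambda z$ forward by $\Psi$ and take $h(x)=Hx$. For $\eta_0$ small, this system lies in $\mathcal S$ whenever $\|\chi\|_*\le2\eta_0$.

Its output from $z_*$ is $(1+\chi(e^{\Lambda t}z_*))y_0(t)$, where $y_0(t)=HVe^{\Lambda t}z_*$. The linear system started from $(1-\epsilon)z_*$ has output $(1-\epsilon)y_0$. If $\eta_0\|HV\|\le1$, the two outputs differ by at most $\sigma$ on $I$. The two values of $\Phi$ differ by $\epsilon\rho$. This proves (a).

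For (b), build the system from the coefficients $\chi_\alpha/(1-(1-\epsilon)2^{-|\alpha|})$ instead. Its outputs $y_1,y_2$ from $z_*$ and $z_*/2$ satisfy
$$y_1-2(1-\epsilon)y_2=\big(\epsilon+\chi(e^{\Lambda t}z_*)\big)y_0.$$
So $y_1+v=2(1-\epsilon)y_2$ on $I$ for an allowed noise $v$. Applying a linear estimator with worst-case error $e$ to both sides gives $\epsilon\rho\le3e$. ∎

### B. Saddle-Foci

**Theorem 3.** At a saddle-focus, $\mathcal E(\infty,T,0)>0$. Moreover, there is one system in $\mathcal S$, with a linear sensor, on which all linear estimators have worst-case error bounded away from zero. Both statements hold even when $H=I$.

*Proof.* A nonreal conjugate pair and an eigenvalue whose real part has the opposite sign put the origin in the interior of the convex hull of the spectrum. Hence $\max_j\operatorname{Re}(\lambda_jt)\ge c|t|$ for all complex $t$.

The map $t\mapsto e^{\Lambda t}z_*$ is therefore proper. By Remmert's proper mapping theorem, its image is a closed analytic subset of $\mathbb C^n$, and it omits the origin. By Cartan's Theorem A, such a set is the common zero set of the entire functions vanishing on it [21]. So there is an entire function $G$ that vanishes on this orbit and has $G(0)=1$. Apply Lemma 2 to $\chi=\epsilon(G-1)$ with $\epsilon$ small. ∎

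By Remark 1, the characteristics-inspired basis fails for this system when $H=I$. No choice of coefficients or of horizons in $[0,T]$ repairs it.

### C. Entire Functions on the Koopman Spectrum

Let $\Gamma$ be the convex cone generated by the $\lambda_j$, and put $b=\sum|\lambda_j|$. We study entire functions $E\not\equiv0$ with
$$|E(\omega_\alpha)|\le(2/\rho)^{|\alpha|}\qquad(|\alpha|\ge1). \tag{5}$$
Write $\mathsf M(R)=\log\max_{|\omega|\le R}|E(\omega)|$. The next lemma transfers (5) from the eigenvalues to the cone.

**Lemma 3.** Assume (D1) and (5). Let $\ell\ge1$ be an integer, and suppose that
$$b\ell\le R,\qquad \mathsf M(16R)-\mathsf M(R)\le G\le\ell^n/2.$$
Then $E$ has at most $G$ zeros $\zeta$ in $|\zeta|\le4R$. If $|\omega|\le R$ and $\operatorname{dist}(\omega,\Gamma)\le b\ell$, then
$$\log|E(\omega)|\le CR+CG\frac\ell R+C\sum_\zeta\min\Big\{1,\frac{\ell}{|\omega-\zeta|}\Big\}. \tag{6}$$

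*Proof.* Let $\omega_0$ maximize $|E|$ on $|\omega|\le R$. Jensen's formula on the disc of radius $15R$ about $\omega_0$ bounds the number of these zeros by $G/\log3\le G$.

The function $U=\log|E|-\sum_\zeta\log(|\omega-\zeta|/R)$ is harmonic for $|\omega|<4R$. The maximum principle on $|\omega|\le16R$ gives $U\le\mathsf M(R)+G$. Also $U(\omega_0)\ge\mathsf M(R)-G\log5$. Harnack's inequality yields $|\nabla U|\le CG/R$ for $|\omega|\le2R$.

The point of $\Gamma$ nearest to $\omega$ has modulus at most $R$. It can be written as $s\cdot\lambda$ with $s_j\ge0$ and $\sum s_j\le CR$. Consider the box of indices $\alpha\in\lfloor s\rfloor+\{1,\dots,\ell\}^n$. The corresponding eigenvalues are distinct, and
$$|\alpha|\le CR,\qquad|\omega_\alpha|\le2R,\qquad|\omega_\alpha-\omega|\le2b\ell.$$
For each zero $\zeta$, delete an index $\alpha(\zeta)$ whose eigenvalue is nearest to $\zeta$ in the original box. At least $\ell^n/2$ indices remain. Average over them the identity
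$$\log|E(\omega)|=\log|E(\omega_\alpha)|+U(\omega)-U(\omega_\alpha)+\sum_\zeta\log\frac{|\omega-\zeta|}{|\omega_\alpha-\zeta|}.$$
The terms before the sum contribute at most $CR+CG\ell/R$. A zero with $|\omega-\zeta|\ge4b\ell$ contributes at most $4b\ell/|\omega-\zeta|$.

For any other zero, use $|\omega_\alpha-\zeta|\ge\frac12|\omega_\alpha-\omega_{\alpha(\zeta)}|$. Its contribution is at most
$$\frac2{\ell^n}\sum_{0<\|k\|<\ell}\log\frac{8b\ell}{|k\cdot\lambda|}.$$
To bound this sum, fix $k_2,\dots,k_n$. The remaining points $k\cdot\lambda$ lie on a line with spacing $|\lambda_1|$. The point of least modulus contributes at most $C\ell$, by (D1). For $i\ge2$, the $i$th smallest modulus is at least $(i-1)|\lambda_1|/2$, so these points also contribute at most $C\ell$ in total. The whole expression is therefore bounded by a constant, and (6) follows. ∎

**Lemma 4.** Assume (D1) and $T_0\le T\le N^{1-1/n}$. Let $E(\omega)=\int_0^Te^{\omega t}d\mu(t)$ satisfy (5). Suppose that the complex measure $\mu$ either has total variation at most $e^N$ or is supported on at most $N$ points. Then
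$$\log|E(\omega)|\le C(N+T|\omega|)\qquad(\omega\in\mathbb C). \tag{7}$$

*Proof.* The first case is immediate. In the second, interpolate $t\mapsto e^{\omega t}$ at the support points $t_1,t_2,\dots$ in Newton form. The $i$th divided difference is at most $|\omega|^ie^{T|\omega|}/i!$ in modulus. Cauchy's estimates for $\int t^l\,d\mu=E^{(l)}(0)$ give
$$\Big|\int\prod_{k\le i}(t-t_k)\,d\mu\Big|\le e^{\mathsf M(R)}\sum_{l\le i}\binom ilT^{i-l}\frac{l!}{R^l}\le\frac{i!}{R^i}\,e^{TR+\mathsf M(R)}.$$
Summing over $i<N$, we obtain $\mathsf M(16R)-\mathsf M(R)\le G:=N\log16+17TR$.

Take $R=b\ell$ with an integer $\ell\ge BN/T$. Then $G\le CT\ell$, while $\ell^{n-1}\ge B^{n-1}T$ by the restriction on $T$. So Lemma 3 applies for large $B$, at every point of $|\omega|\le R$. It gives $\mathsf M(R)\le C(R+G)\le CTR$. Since $\mathsf M$ is increasing, (7) follows. ∎

### D. Sharp Rates

**Theorem 4.** Put $N=\min\{K,\log(1/\sigma)\}$. The following statements hold for large $N$, for both $\mathcal E$ and $\mathcal E_{\rm lin}$.

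(a) At a sink satisfying (D1), uniformly for $T_0\le T\le N^{1-1/n}$,
$$c(NT^\gamma)^{1/\nu}\le\log(1/\mathcal E)\le C(NT^\gamma)^{1/\nu}.$$
The same holds at a source satisfying (D1), for fixed admissible $T$. The left inequality does not need (D1).

(b) At a real saddle satisfying (D2), for fixed admissible $T$,
$$\log(1/\mathcal E)=(\log N)^{1/(n-1)+o(1)}.$$
Without (D2), it is still true that $\mathcal E\to0$.

Consequently, for fixed admissible $T$, the error tends to zero as $N\to\infty$ if and only if the equilibrium is not a saddle-focus.

*Proof.* **Step 1: attaining the rates.** Use Proposition 1 or Theorem 2 with $K'=\lfloor cN\rfloor\le K$ samples. Choose $c$ so small that $\sum|a_k|\le e^{N/2}$. At a sink, shorten the horizon to $\min\{T,K'^{\,1-1/n}\}\ge cT$. The noise adds at most $Ce^{-N/2}$, which does not affect the stated rates.

At a source, $u(T-t)$ is a series of the form (2) for the sink $-A$, with $\rho$ replaced by $\rho e^{T\max\operatorname{Re}\lambda_j}<1$. The same argument applies.

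**Step 2: duality.** Suppose that $|E(0)|\le\Theta$, with $\Theta\ge1$, for all functions $E$ in Lemma 4. We claim that both errors are at least $c/\Theta$.

If $N=K$, let $I$ be the set of sampling times and replace $\sigma$ by zero. Otherwise let $I=[0,T]$. In $C(I)$ consider the convex balanced set
$$\mathcal U=\{\chi(e^{\Lambda t}z_*)+v(t):\ \|\chi\|_*\le1,\ \|v\|_\infty\le\sigma\}.$$
A measure in its polar satisfies (5), as we see by testing with $\chi=(z/2)^\alpha$. It also satisfies one of the two alternatives in Lemma 4. Its integral against the constant $1$ is thus at most $\Theta$ in modulus.

The bipolar theorem gives $1\in\Theta\overline{\mathcal U}\subset2\Theta\,\mathcal U$. The inclusion holds because $\mathcal U$ either is finite dimensional or contains a ball. Multiplying by $-\epsilon$, with $\epsilon=\eta_0/(2\Theta)$, gives the hypothesis of Lemma 2. This proves the claim.

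It remains to bound $|E(0)|$. We may assume $|E(0)|\ge1$, so that $\mathsf M\ge0$.

**Step 3: sinks and sources.** After a reflection, $\Gamma=\{|\arg\omega|\le\theta\}$. Put
$$a=\frac{\pi}{2\pi-2\theta}=\frac{\gamma}{1+\gamma}\in[\tfrac12,1).$$
Let $R_0\in[N/T,2N/T)$ be a power of two, and set $Q=NR_0^{-a}$. By (7),
$$\mathsf M(r)\le C_2Qr^a\qquad(R_0/4\le r\le16R_0). \tag{8}$$
We extend this estimate to smaller $r$.

For dyadic $r$ with $1\le r\le R_0/8$, apply the maximum principle to $\log|E|$ on
$$\{|\omega-2r|<R_0/2\}\setminus(2r+\Gamma).$$
This domain contains the disc $|\omega|\le r$, and the map $(2r-\omega)^a$ sends it onto a half-disc. Seen from $|\omega|\le r$, the circular boundary has harmonic measure at most $C(r/R_0)^a$. On the boundary rays $2r+se^{\pm i\theta}$, harmonic measure is at most
$$\frac{Cr^as^{a-1}}{r^{2a}+s^{2a}}\,ds.$$

Divide each ray into the piece $0\le s\le2r$, labeled $R=4r$, and the pieces $R/4\le s\le R/2$ for dyadic $R$ with $8r\le R\le R_0$. The piece labeled $R$ lies in $\Gamma\cap\{|\omega|\le R\}$. On it, harmonic measure is at most $C(r/R)^a(s/R)^{-1/2}\,ds/R$.

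Suppose that Lemma 3 applies at each such $R$, with $G=\mathsf M(16R)$ and an integer $\ell_R$. Integrate (6) over the piece, using $\min\{1,x\}\le x^{1/4}$ and
$$\sup_{x_0\in\mathbb R}\int_0^1|x-x_0|^{-1/4}x^{-1/2}\,dx<\infty.$$
The piece contributes at most $C(r/R)^a\big[R+(\ell_R/R)^{1/4}\mathsf M(16R)\big]$. Since $\sum_RR^{1-a}\le CR_0^{1-a}\le CQ$, we obtain
$$\frac{\mathsf M(r)}{r^a}\le C_3Q+C_3\sum_{R}\Big(\frac{\ell_R}R\Big)^{1/4}\frac{\mathsf M(16R)}{(16R)^a}. \tag{9}$$

Put $C_4=\max\{C_2,2C_3\}$ and $r_*=BQ^{1/(n-a)}$. For large $N$ we have $Q\ge1$ and $r_*\ge1$. We claim that $\mathsf M(r)\le C_4Qr^a$ for dyadic $r\in[r_*,16R_0]$.

The proof is by downward induction, starting from (8). If the claim holds at the larger scales, we may take
$$\ell_R=\big\lceil(2C_4Q(16R)^a)^{1/n}\big\rceil,\qquad\text{so that}\qquad\frac{\ell_R}R\le C\Big(\frac{r_*}{BR}\Big)^{(n-a)/n}.$$
For large $B$, this gives $b\ell_R\le R$ and $C_3\sum_R(\ell_R/R)^{1/4}\le1/2$. Then (9) proves the claim at $r$.

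Use the first dyadic $r\ge r_*$, or use (8) if this $r$ exceeds $16R_0$. In both cases
$$\log|E(0)|\le CQr_*^a\le CQ^{n/(n-a)}\asymp(NT^\gamma)^{1/\nu}.$$
With Step 2, this proves (a).

**Step 4: real saddles.** Fix $\delta>0$ and put $X=(B\log N)^{1/(n-1)}$. By (D2), the symmetric convex body
$$\{s\in\mathbb R^n:\ \|s\|\le X,\ |s\cdot\lambda|\le cX^{-(n-1)-\delta}\}$$
contains no nonzero integer point. Its volume is at least $cX^{-\delta}$.

By Minkowski's second theorem [22], the product of its successive minima is at most $2^n$ divided by its volume. Each minimum is at least one, so each is at most $CX^\delta$. Hence every $s\in\mathbb R^n$ has an integer point $\alpha$ with
$$\|\alpha-s\|\le CX^{1+\delta},\qquad|(\alpha-s)\cdot\lambda|\le CX^{1-n}.$$

The eigenvalues have both signs. So any real $x$ equals $s\cdot\lambda$ with all $s_j\ge CX^{1+\delta}+1$ and $\sum s_j\le C'(X^{1+\delta}+|x|)$. It follows that $x$ is within $C/(B\log N)$ of an eigenvalue $\omega_\alpha$ at which (5) gives
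$$|E(\omega_\alpha)|\le\exp\big(CX^{1+\delta}+\kappa|\omega_\alpha|\big). \tag{10}$$
Here $\kappa$ and the constants $C$ do not depend on $B$.

With $\operatorname{sinc}\omega=\sin\omega/\omega$, define
$$F(\omega)=E(\omega)\,e^{-\omega^2/N}\prod_{l=1}^{\lceil\kappa^2N\rceil}\operatorname{sinc}\Big(\frac{e\kappa\omega}l\Big).$$
At real $x$, the factor multiplying $E$ is at most $e^{1-\kappa|x|}$ in modulus. For $|x|\le\kappa N$ this follows from the terms with $l\le\kappa|x|$, and for larger $|x|$ from the Gaussian.

By (7) and $|\operatorname{sinc}\omega|\le e^{|\operatorname{Im}\omega|}$, we have $|F|\le e^{CN\log N}$ on $|\operatorname{Im}\omega|\le N$. Put $F_*=\sup_{\mathbb R}|F|\ge|E(0)|\ge1$. The three-lines theorem gives $|F(\omega)|\le F_*e^{C|\operatorname{Im}\omega|\log N}$ on this strip. Cauchy's estimate then gives $|F'|\le CF_*\log N$ on $\mathbb R$.

Together with (10), this yields $F_*\le e^{CX^{1+\delta}}+CF_*/B$. For large $B$,
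$$\log|E(0)|\le C_\delta(\log N)^{(1+\delta)/(n-1)}.$$
Since $\delta$ is arbitrary, (b) follows. The final assertion uses Theorem 3. ∎

**Remark 2.** The lower bounds do not cover estimators that are both nonlinear and informed of the full model. One example is the minimization over $x$ in [1]. Nor do they conflict with the saddle formula of [1], which uses infinite time and a global boundedness assumption.

## V. Linear Filtering without the Span Assumption

### A. A Filter That Depends Only on the Linearization

**Theorem 5.** Let $A$ be Hurwitz. There is a matrix-valued measure $\mathsf k$ on $[0,\infty)$, of finite total variation and depending only on $(A,H,V)$, with the following property. For every analytic system with this linearization and every compact subset $X$ of its basin, there are $c,C,\delta>0$ such that
$$\hat z(t)=\int_{[0,t]}\mathsf k(ds)\,y(t-s)$$
satisfies
$$\|\hat z(t)-\Phi(x(t))\|\le Ce^{-ct^{n/(n-1)}}+C\big(\|w\|_\infty+\|v\|_\infty\big)$$
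for all $t\ge0$, whenever $x(0)\in X$ and $\|w\|_\infty\le\delta$.

Under (D1) the exponent is optimal. If any causal estimator has error at most $\epsilon(t)+C\|v\|_\infty$ uniformly on $\mathcal S$ with $w=0$, then $\epsilon(t)\ge\exp(-C't^{n/(n-1)})$ for large $t$.

*Proof.* Fix $j$. We construct a filter that preserves constants and annihilates each $e^{\beta_\alpha t}$ with $|\alpha|\ge1$ and $\alpha\ne e_j$.

For dyadic $r\ge r_0$, consider the $n_r\asymp r^n$ indices with $r\le|\alpha|<2r$. Let $q$ denote delay by $1/r$. It multiplies $e^{\beta_\alpha t}$ by $q_\alpha=e^{-\beta_\alpha/r}$. By (3), $|q_\alpha|\ge e^{2c}$ if $r_0$ is large.

Put $p(q)=\prod(1-q/q_\alpha)$, and let $\tilde p$ be the Taylor polynomial of $1/p$ of degree $Bn_r$. The coefficients of $p$ have $\ell^1$ norm at most $2^{n_r}$, and $|1/p|\le C^{n_r}$ on $|q|=e^c$. Hence
$$\|p\tilde p-1\|_{\ell^1}\le C^{n_r}e^{-cBn_r}\le e^{-r^n}$$
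for large $B$. Divide $p\tilde p$ by its value at $1$. The resulting filter preserves constants, annihilates the block, and has total delay at most $Cr^{n-1}$. It differs from the identity by $O(e^{-r^n})$ in total variation.

The finitely many indices with $|\alpha|<r_0$ and $\alpha\neq e_j$ are removed by the factors $(q-q_\alpha)/(1-q_\alpha)$. For these we use one delay step for which no $q_\alpha$ equals $1$.

The convolution of all these filters converges in total variation to a measure $\mu$. Let $\mu_r$ be the convolution of the filters for $|\alpha|<r$. It has bounded total variation, is supported in $[0,C_5r^{n-1}]$, and satisfies $\|\mu-\mu_r\|\le Ce^{-r^n}$.

Suppose first that there is no noise, and put $F(t)=e^{-\lambda_jt}d_jy(t)$. Recall that $d_jy\in\mathcal Y_m$. For large $t$, choose a dyadic $r\asymp t^{1/(n-1)}$ with $C_5r^{n-1}\le t/2$. Only terms with $|\alpha|\ge r$ contribute to $\mu_r*F(t)-\phi_j(x(0))$, and they total at most $Ce^{-crt}$. Replacing $\mu_r$ by $\mu$ adds at most $Ce^{-r^n+Ct}$. Both terms are $O(e^{-ct^{n/(n-1)}})$. We therefore take $e^{\lambda_js}\mu(ds)\,d_j$ as row $j$ of $\mathsf k$.

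For small process noise, $\sup_t\|x(t)-s_t(x(0))\|\le C\|w\|_\infty$. This follows from Grönwall's inequality until the trajectory is near the origin, and afterwards from contraction in a Lyapunov norm for $A$. Since $h$ and $\Phi$ are locally Lipschitz and $\mathsf k$ has finite total variation, the noise bound follows.

For optimality, such an estimator gives $\mathcal E(\infty,T,\sigma)\le e^{CT}(\epsilon(T)+C\sigma)$. Take $\log(1/\sigma)=BT^{n/(n-1)}$. Theorem 4 gives
$$\mathcal E(\infty,T,\sigma)\ge\exp\big(-CB^{1/\nu}T^{n/(n-1)}\big).$$
Since $\nu>1$, the term $Ce^{CT}\sigma$ is negligible when $B$ is large. The lower bound on $\epsilon(T)$ follows. ∎

### B. The Lifted Riccati Equations

Fix $\rho_1\in(\rho,1)$ and a horizon $T$ that is admissible for $\rho_1$. For $1\le|\alpha|\le r$, let $\bar\Lambda=\operatorname{diag}(\omega_\alpha)$ and $\bar C=(g_\alpha)$. With zero process-noise weight, the lifted KBK equations of [1] read, in complex form,
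$$\dot P+\bar\Lambda^*P+P\bar\Lambda=\sigma^{-2}\bar C^*\bar C,\qquad \dot s+\bar\Lambda^*s+\sigma^{-2}\bar C^*y=0.$$
Take $P(0)=\operatorname{diag}(\rho_1^{-2|\alpha|})$ and $s(0)=0$. Let $\hat z$ be the block $|\alpha|=1$ of $-P(T)^{-1}s(T)$.

**Theorem 6.** Let $r\ge B\log(1/\sigma)$ and $\|v\|_\infty\le\sigma$. Then $\hat z-\Phi(x(T))\to0$ uniformly on $\mathcal S$ as $\sigma\to0$ if and only if the equilibrium is not a saddle-focus. Under the arithmetic conditions of Theorem 4, the convergence has the rates stated there, with $N=\log(1/\sigma)$.

*Proof.* The estimate is linear in $y$, so Theorem 3 rules out saddle-foci and Theorem 4 limits the rates.

In the other cases, $-P(T)^{-1}s(T)=e^{\bar\Lambda T}\hat\xi$, where $\hat\xi$ minimizes
$$J(\xi)=\sum_\alpha\rho_1^{-2|\alpha|}|\xi_\alpha|^2+\sigma^{-2}\int_0^T|y-\bar Ce^{\bar\Lambda t}\xi|_2^2\,dt.$$
Let $\xi^0_\alpha=\Phi(x(0))^\alpha$. The choice of $r$ makes the truncation error at most $\sigma$, so $J(\hat\xi)\le J(\xi^0)\le C$.

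Consequently $u(t)=d_j\bar Ce^{\bar\Lambda t}(\hat\xi-\xi^0)$ satisfies (2) with $\rho_1$ in place of $\rho$, and $\|u\|_{L^2(0,T)}\le C\sigma$. Its coefficient $c_{e_j}$ is the error in $\phi_j(x(0))$.

Apply the weights from Step 1 of Theorem 4, for the horizon $T/2$, to $u(t'+\cdot)$. Then integrate over $0\le t'\le T/2$. This bounds $|c_{e_j}|$ by a constant times the approximation error of those weights, plus $Ce^{N/2}\sigma$. ∎

## VI. Examples

### A. Example 1: Duffing Oscillator

Consider $\ddot x+\frac12\dot x-x+x^3=0$ with the position measured, as in the Duffing example of [3].

At the stable equilibria the eigenvalues are $(-1\pm i\sqrt{31})/4$. Every planar focus satisfies (D1), and here $\nu\approx5.42$. Theorems 1 and 5 apply on each basin, and the filter transient is $O(e^{-ct^2})$.

At the origin the eigenvalues are $(-1\pm\sqrt{17})/4$. Their ratio is a quadratic irrational, so (D2) holds, and $\Phi$ is analytic by Siegel's theorem [19]. Theorem 2 applies locally. Over the class with this linearization, $K$ exact samples give $(\log K)^{1+o(1)}$ correct digits.

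### B. Example 2: Comparison with Polynomial Bases

Taylor polynomials of degree $r$ have order $r^n$ coefficients and local error $e^{-cr}$. They guarantee accuracy $\epsilon$ with order $(\log(1/\epsilon))^n$ functions.

At a sink satisfying (D1), the characteristics-inspired basis on a fixed window needs order $(\log(1/\epsilon))^\nu$ functions in the worst case. We have $\nu<n$ exactly when
$$\cos\theta>\sin\frac{\pi}{2n}.$$
Here $\cos\theta$ is the smallest damping ratio of $A$. So the advantage suggested in [1] holds, in the exponent, precisely above this damping threshold.

## VII. Conclusion

For analytically linearizable systems with simple nonresonant eigenvalues and an observable linearization, the position of the spectrum decides whether a finite trajectory reveals the principal eigenfunctions. Recovery is possible at sinks, sources and real saddles, with rates that are sharp for almost every spectrum. It is impossible in the worst case at saddle-foci. At sinks, the span assumption can be removed by a linear filter designed from the linearization alone.

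The results have limits. The rates are worst-case and asymptotic, and their constants depend on the dimension and the spectral gaps. On a fixed window, attaining the $K$-sample rate requires noise that is exponentially small in $K$. The filter of Theorem 5 has infinitely many delays and estimates $\Phi(x)$ rather than $x$. Resonant spectra, white noise and control inputs are not treated.
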